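# Inherent Sequentiality of Multiple Kernel Learning via Circuit Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

This work shows that $\ell_p$-norm multiple kernel learning (MKL) cannot be solved, or even roughly approximated, in polylogarithmically many epochs of linear algebra, unless every polynomial-time computation can be done in polylogarithmic depth. The result holds for the squared loss and linear kernels, with unrestricted access to the data. With $F$ kernels, uniform weights are always within a factor $F^{1/p}$ of optimal. We prove that for every $\eta>0$ and $1\le p\le(\log F)^{1-\eta}$, a deterministic algorithm of polylogarithmic depth that attains the factor $F^{1/(p\log^\eta F)}$ would imply EXP = PSPACE. The theorem extends to general symmetric constraints on the weights. The same reduction shows that, unless EXP = PSPACE, least squares is the only $\ell_r$ regression problem that can be approximated in polylogarithmic depth.

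## 1 Introduction

MKL fits a predictor together with the weights of a combination of $F$ kernels. Most solvers work in epochs [1, 2, 3, 4]: they fix the weights, train a single-kernel model, and then correct the weights. Alioscha-Perez et al. [5] train each epoch by stochastic variance reduced gradients (SVRG). They state that $\log(1/\varepsilon)$ epochs reach error $\varepsilon$ under any $\ell_p$ constraint with $1<p<\infty$, regardless of $F$. Their argument applies a rate for a fixed objective [6] to an objective that changes with the weights, so it leaves a basic question open. Can any method learn the kernel in a number of epochs that is polylogarithmic in $F$?

We give a negative answer under standard complexity assumptions. For the squared loss, an SVRG epoch is a product of affine maps, so it has polylogarithmic parallel depth. The same is true of an exact single-kernel fit. We show that learning the weights, in contrast, can simulate an arbitrary sequential computation. This has three consequences.

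- **Uniform weights are close to the best that few epochs can guarantee.** Their factor $F^{1/p}$ cannot be improved by $\log^\eta F$ in the exponent. In particular, a factor of 2 takes one epoch when $p\ge\log F$, and more than polylogarithmically many when $p\le(\log F)^{1-\eta}$ (Theorem 1).
- **Under a stronger hypothesis, polynomially many epochs are necessary** for every fixed $p$ (Theorem 2).
- **Regression in the $\ell_r$ norm is hard to parallelize for every fixed $r\ne2$**, even within an almost polynomial factor (Theorem 3).

These results bound depth and do not bound total work. The general reduction has quasi-polynomial size, so it places P in polylogarithmic space and does not give P = NC.

## 2 Related Works

Eliminating the weights turns $\ell_p$-MKL with rank-one kernels into an $\ell_r$ problem, where $r=2p/(p+1)$. For $\ell_r$ regression with $F$ terms, the homotopy method of [7] was improved in [8, 9] to $\tilde O(F^{1/(2p+1)})$ linear system solves. Lewis weights give bounds in terms of the smaller dimension [10], also for block norms [11]. All these counts are polynomial (see Table 1).

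The lower bounds we know of are of three kinds. Some concern one method, such as interior point methods [7]. Some concern local oracles [12], and do not apply to algorithms that read the data matrix. The others concern linear programming, which is P-complete even to approximate [13, 14]. The closest is by Kalai, Raz and Regev [15], who use no-signaling proofs [16] to prove hardness of approximation over a fixed polyhedron under polylogarithmic-space reductions. These reductions rely on inequality constraints. We know of no earlier parallel hardness of approximation for $\ell_r$ regression with a fixed $1<r<\infty$.

| Type | Source | Problem | Factor | Rounds of linear algebra |
|---|---|---|---|---|
| Upper bound | Uniform weights | $\ell_p$-MKL | $F^{1/p}$ | 1 |
| Upper bound | [8, 9] | $\ell_r$ regression | $1+\varepsilon$ | $\tilde O(F^{1/(2p+1)})$ |
| Hardness | [14, 15] | Linear programs | Any constant | Not polylogarithmic |
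| Hardness | This work | $\ell_p$-MKL, $p\le(\log F)^{1-\eta}$ | $F^{1/(p\log^\eta F)}$ | Not polylogarithmic |
| Hardness | This work | $\ell_r$ regression, $r\ne2$ | $2^{(\log F)^{1-\eta}}$ | Not polylogarithmic |

Table 1: Bounds on the number of rounds. The hardness rows assume EXP ≠ PSPACE.

Our construction borrows several ideas. Following a computation through a short random fingerprint goes back to space-bounded interactive proofs [17] and memory checking [18]. Our fingerprint is a tree in the style of [19, 20], analyzed by a hybrid argument along its paths. We also use the Fourier decay of a finite-field paraboloid, familiar from restriction theory [21], and the induced matchings of Ruzsa and Szemerédi [22], built from Behrend's sets [23]. The new point is that these can be combined into a simulation with only linear equations, whose gap survives for every exponent $r<2$.

Section 3.1 gives the model and the reduction, and Section 3.2 gives the proofs.

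## 3 Proposed Reduction from Circuits to MKL

### 3.1 Problem Formulation and Construction

Logarithms are in base 2. Let $x_i^k$ be the feature vector of sample $i$ under kernel $k$. We consider

$$g^*=\min_{w,\ d\ge0}\ g(w,d),\qquad g(w,d)=\frac\lambda2\sum_{k=1}^F\frac{\|w^k\|^2}{d^k}+\frac1{2n}\sum_{i=1}^n\Big(\sum_k\langle w^k,x_i^k\rangle-y_i\Big)^2,\qquad\text{s.t. }\mathcal N(d)\le1, \tag{1}$$

with $0/0=0$ and $x/0=\infty$ for $x>0$. Here $\mathcal N$ is a symmetric norm: it is invariant under permutations and sign changes, and $\mathcal N(1,0,\dots,0)=1$.

Let $\varphi(j)$ be the norm of a vector with $j$ ones and all other entries zero. For $\ell_p$-MKL, $\varphi(j)=j^{1/p}$. In general $\varphi$ is nondecreasing, $\varphi(j)\le j$ and $\varphi(2j)\le2\varphi(j)$. Averaging over permutations shows that every feasible $d$ satisfies

$$\sum_{k\le j}d^k\le j/\varphi(j). \tag{2}$$

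Feasible weights are at most 1, so the uniform weights $d^k=1/\varphi(F)$ lose at most a factor $\varphi(F)$.

All our instances have scalar features and labels in $\{0,\pm1\}$, with $n\le2F^5$ and $\lambda=1/n$. The ratio of the loss's smoothness constant to $\lambda$ is therefore polynomial in $F$. The algorithms in Theorems 1 and 2 need only handle such instances.

**Depth and epochs.** An algorithm is a family of Boolean circuits of bounded fan-in, with outputs of polynomial length. Its *work* is the circuit size. It is *uniform* if the circuits can be generated in polylogarithmic space. Randomized algorithms must succeed with probability $2/3$. We use three standard facts.

1. Space $O(\log F)$ can be simulated in depth $O(\log^2F)$ with work $F^{O(1)}$. Uniform circuits of polylogarithmic depth can be evaluated in polylogarithmic space [24].
2. Inverses and iterated products of rational matrices can be computed in polylogarithmic depth with polynomial work [25].
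3. Circuit evaluation is P-complete under logarithmic-space reductions [26].

By the second fact, computing $\min_wg(w,d)$ for a given $d$ has polylogarithmic depth. So does an SVRG epoch of polynomial length: once $d$ and the random choices are fixed, every step is an affine map. The usual closed-form weight update [3, 4], computed to polynomial precision, also has polylogarithmic depth. Any method with $E$ such epochs thus has depth $E\cdot\mathrm{polylog}\,F$, even if it runs polynomially many fits in parallel in each epoch.

An algorithm *attains factor* $\Gamma$ if it returns a number in $[g^*,\Gamma g^*]$. Returning feasible weights with $\min_wg(w,d)\le\Gamma g^*$ is also sufficient, since one more fit gives such a number.

**Programs.** A *program* has $T$ gates and $S\le T$ bits. Each gate applies a bijection to the contents of at most three bits. The output is one bit of the final state. By adding an identity gate, we assume that the last gate acts on this bit.

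Every NAND circuit gives a program of proportional size. Use one bit per wire, initialize the non-input bits to 1, and implement a gate with input bits $z_1,z_2$ by $z_3\leftarrow z_3\oplus z_1z_2$.

The reduction has two integer parameters $b,s\ge1$. Let $\mathbb F$ be the field with $Q=2^b$ elements, and let $\psi(x)=(-1)^{\mathrm{Tr}\,x}$. Then $\psi(x+x')=\psi(x)\psi(x')$. For a uniform vector $\alpha$, the mean of $\psi(\alpha\cdot\theta)$ is 1 if $\theta=0$ and 0 otherwise.

Let $m\ge2$ be the least integer with $b2^m\ge S$, and pack the bits into $2^m$ words in $\mathbb F$. Write $\sigma^0,\dots,\sigma^T\in\mathbb F^{2^m}$ for the successive states. Gate $t$ acts as a bijection $\pi_t$ of $\mathbb F^3$ on three distinct words $I_t=(i_1,i_2,i_3)$.

**The fingerprint.** Let $K$ be the least integer such that $[0,K/2)$ contains a set $B$ of $s$ integers with no nontrivial three-term arithmetic progression. Behrend's theorem [23] gives $K\le s\,2^{O(1+\sqrt{\log s})}$. For $z,\kappa\in\mathbb F^K$, with indices modulo $K$, define the bilinear product

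$$(z*\kappa)_c=\sum_{\beta\in B}z_{c+\beta}\,\kappa_{c+2\beta}. \tag{3}$$

A *seed* $\omega\in\Omega=(\mathbb F^K)^{5m+1}$ consists of:

- a root vector $\xi_0$;
- keys $\kappa_{l,\delta}$, for $1\le l\le m$ and $\delta\in\{0,1\}$;
- masks $\xi_{e,l}$, for $1\le e\le3$ and $1\le l\le m$.

Fix a gate $t$, and identify the words with the leaves of a complete binary tree of depth $m$. Give the root the value $\xi_0$. If a node $\nu$ at depth $l$ is child $\delta$ of $\nu'$, give it the value

$$z_\nu=z_{\nu'}*\kappa_{l,\delta}+\sum_{e:\ \nu\text{ lies on the path to }i_e}\xi_{e,l}. \tag{4}$$

Let $h_t(\omega)\in\mathbb F^{2^m}$ list coordinate 0 of each leaf value. We represent a state $\sigma$ by the table $\omega\mapsto\psi(h_t(\omega)\cdot\sigma)$.

With the masks set to zero, this table is the same for every gate. With the masks present, gate $t$ will act linearly on it. Passing between these two forms is the nonlinear step, and the regularizer will enforce it. We need three operations on seeds.

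*Truncation.* Number the $J=3mK$ scalar coordinates of the masks in order of nondecreasing depth. Let $\omega^{(j)}$ be $\omega$ with all mask coordinates after the $j$-th set to zero. The vector $h_t(\omega^{(0)})$ does not depend on $t$.

*Local variation.* Suppose the $j$-th mask coordinate is coordinate $c$ of $\xi_{e,l}$. Let the path to $i_e$ take child $\delta$ at depth $l$, and put $\xi_{e,0}=\xi_0$. For $\zeta=(u,v,\tau)\in\mathbb F^B\times\mathbb F^B\times\mathbb F$, obtain $\omega^{(j)}\langle\zeta\rangle$ from $\omega^{(j)}$ by overwriting

$$(\xi_{e,l-1})_{c+\beta}\leftarrow u_\beta,\qquad(\kappa_{l,\delta})_{c+2\beta}\leftarrow v_\beta\quad(\beta\in B),\qquad(\xi_{e,l})_c\leftarrow\tau+u\cdot v. \tag{5}$$

*Exposing a gate.* For $\alpha\in\mathbb F^3$, obtain $\omega[\alpha]$ from $\omega$ by resetting coordinate 0 of $\xi_{1,m},\xi_{2,m},\xi_{3,m}$ so that $h_t$ equals $\alpha$ on $I_t$. The other entries of $h_t$ do not change. For a table $f:\Omega\to\mathbb R$, put

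$$\hat f(\omega,\theta)=\sum_{\alpha\in\mathbb F^3}f(\omega[\alpha])\,\psi(\alpha\cdot\theta),\qquad\theta\in\mathbb F^3. \tag{6}$$

The last two operations always refer to the gate of the table in which they appear. Finally, let $R$ be the least power of two with $R\ge2T(J+1)$, and set

$$M=R\,|\Omega|,\qquad\rho=Q^{2s+1}. \tag{7}$$

---

**Algorithm 1** Linear system of a program

---

**Require:** a program, its input $\sigma^0$, a claimed output $o\in\{0,1\}$, parameters $b,s$

1. **For** $t=1,\dots,T$:
   - Create real unknowns $f_t^-(\omega)$ and $f_t^+(\omega)$ for all $\omega\in\Omega$.
   - **(Link)** For all $\omega$, require $f_t^-(\omega^{(0)})=f_{t-1}^+(\omega^{(0)})$. When $t=1$, the right side is the constant $\psi(h_1(\omega^{(0)})\cdot\sigma^0)$.
   - **(Expand)** For $f\in\{f_t^-,f_t^+\}$, $1\le j\le J$ and $\omega\in\Omega$, create unknowns $\mu_{f,j,\omega}(\theta)$, $\theta\in\mathbb F^{2s+1}$. For all $\zeta$, require
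$$f(\omega^{(j)}\langle\zeta\rangle)=\sum_\theta\mu_{f,j,\omega}(\theta)\,\psi(\zeta\cdot\theta).$$
   - **(Gate)** For all $\omega$ and $\theta\in\mathbb F^3$, require $\hat f_t^+(\omega,\pi_t(\theta))=\hat f_t^-(\omega,\theta)$.
2. **(Output)** For all $\omega$, and all $\theta\in\mathbb F^3$ whose output bit differs from $o$, require $\hat f_T^+(\omega,\theta)=0$.
3. **Return** these equations as $Aw=y$, where $w$ lists all unknowns. Pad $A$ with zero columns to exactly $M\rho$ columns.

---

There are $2T|\Omega|(1+J\rho)\le M\rho$ unknowns and at most $T|\Omega|\rho(2J+3)\le2M\rho$ equations. All entries of $A$ and $y$ lie in $\{0,\pm1\}$, and only $y$ depends on the input $\sigma^0$. Moreover,

$$\log(M\rho)=O(\log T+bKm). \tag{8}$$

The system can be generated in space $O(\log(M\rho))$. Indeed, $B$ and a representation of $\mathbb F$ can be found by exhaustive search, a seed fits in this space, and each entry of $h_t$ is computed by walking down one path.

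### 3.2 Hardness Analysis

Throughout, $\mathbb E$ denotes an average over uniform independent choices.

**Proposition 1:** Fix a gate $t$ and an index $1\le j\le J$.

(a) For every $\omega$, the map $\zeta\mapsto h_t(\omega^{(j)}\langle\zeta\rangle)$ is affine over $\mathbb F$.

(b) If $\omega$ and $\zeta$ are uniform, then $\omega^{(j)}\langle\zeta\rangle$ has the law of $\omega^{(j)}$. If instead $\zeta=(u,v,u\cdot v)$ with $u,v$ uniform, it has the law of $\omega^{(j-1)}$.

*Proof.* (a) Use the notation of (5). Let $\nu$ be the node at depth $l$ on the path to $i_e$, and let $\nu'$ be its parent. At depth $l-1$, only $z_{\nu'}$ depends on $\zeta$. Its coordinate $c+\beta$ is $u_\beta$ plus a constant, and its other coordinates are constant.

At depth $l$, the sibling of $\nu$ uses the other key, so its value is affine in $u$. Nodes with a different parent have values affine in $v$. It remains to examine $z_\nu$.

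By (3), a product $u_{\beta_1}v_{\beta_2}$ occurs in coordinate $c'$ of $z_{\nu'}*\kappa_{l,\delta}$ exactly when some $\beta\in B$ satisfies

$$c'+\beta\equiv c+\beta_1,\qquad c'+2\beta\equiv c+2\beta_2\pmod K.$$

Subtracting gives $\beta+\beta_1\equiv2\beta_2$. Both sides lie in $[0,K)$, so they are equal as integers. Since $B$ has no progression, $\beta=\beta_1=\beta_2$ and $c'=c$.

The only nonlinear term is therefore $u\cdot v$, in coordinate $c$. The mask $\tau+u\cdot v$ cancels it, because $\mathbb F$ has characteristic 2. All values at depth $l$ are thus affine in $\zeta$. The deeper keys and masks are fixed, so the leaf values are affine too.

(b) The coordinates overwritten by $u$ and $v$ are distinct. They belong to the root, to a key or to an earlier mask, so they are uniform in both $\omega^{(j)}$ and $\omega^{(j-1)}$. The $j$-th mask coordinate is independent and uniform in the first case, and zero in the second. □

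For a table $f$ of gate $t$ and a state $\sigma$, define the correlations

$$C_j(f,\sigma)=\mathbb E_\omega\ f(\omega^{(j)})\,\psi\big(h_t(\omega^{(j)})\cdot\sigma\big),\qquad0\le j\le J.$$

**Proposition 2:** Let $w$ be any assignment to the unknowns, and let $\epsilon=\|Aw-y\|_\infty$. For every table $f$, every state $\sigma$ and every $1\le j\le J$,

$$|C_j(f,\sigma)-C_{j-1}(f,\sigma)|\le Q^{-s}\,\mathbb E_\omega\|\mu_{f,j,\omega}\|_1+2\epsilon. \tag{9}$$

*Proof.* For $\theta=(\theta_1,\theta_2,\theta_3)\in\mathbb F^B\times\mathbb F^B\times\mathbb F$, put

$$\gamma(\theta)=\mathbb E_{u,v}\ \psi(\theta_1\cdot u+\theta_2\cdot v+\theta_3\,u\cdot v).$$

The average over $v$ vanishes unless $\theta_2+\theta_3u=0$. If $\theta_3\ne0$, this holds for exactly one $u$, so $|\gamma(\theta)|=Q^{-s}$. If $\theta_3=0$ and $\theta\ne0$, then $\gamma(\theta)=0$. Also $\gamma(0)=1$.

By Proposition 1(a), for each $\omega$ there are a sign $\chi_\omega$ and a frequency $\theta_\omega$ such that

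$$\psi\big(h_t(\omega^{(j)}\langle\zeta\rangle)\cdot\sigma\big)=\chi_\omega\,\psi(\zeta\cdot\theta_\omega)\qquad\text{for all }\zeta. \tag{10}$$

Multiply (Expand) by (10), and average in each of the two ways of Proposition 1(b). Up to an error of at most $\epsilon$ in each identity,

$$C_j=\mathbb E_\omega\ \chi_\omega\,\mu_{f,j,\omega}(\theta_\omega),\qquad C_{j-1}=\mathbb E_\omega\ \chi_\omega\sum_\theta\mu_{f,j,\omega}(\theta)\,\gamma(\theta+\theta_\omega).$$

The term $\theta=\theta_\omega$ cancels in the difference. Every other term has $|\gamma|\le Q^{-s}$. □

**Proposition 3:** If the claimed output is true, then $Aw=y$ has a solution with entries in $\{0,\pm1\}$ and at most $M$ nonzero entries. If it is false, then

$$\|Aw-y\|_\infty\le\frac1{4R}\quad\Longrightarrow\quad\|w\|_1\ge\frac{MQ^s}{2R}. \tag{11}$$

*Proof.* Suppose the claim is true. Take

$$f_t^-(\omega)=\psi(h_t(\omega)\cdot\sigma^{t-1}),\qquad f_t^+(\omega)=\psi(h_t(\omega)\cdot\sigma^t).$$

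These tables satisfy (Link). By (10), (Expand) holds when each $\mu_{f,j,\omega}$ has the single nonzero entry $\chi_\omega$ at $\theta_\omega$.

Put $\chi'_t(\omega)=\psi\big(\sum_{i\notin I_t}h_t(\omega)_i\,\sigma_i^t\big)$. This sign is unchanged if $\sigma^t$ is replaced by $\sigma^{t-1}$. For either table $f$ of gate $t$, with its state $\sigma$, orthogonality gives

$$\hat f(\omega,\theta)=Q^3\,\chi'_t(\omega)\,\mathbf 1[\theta=\sigma_{I_t}].$$

Since $\pi_t$ is a bijection, (Gate) holds. Since the claim is true, (Output) holds. The number of nonzero entries is $2T(J+1)|\Omega|\le M$.

Now suppose the claim is false. Let $w$ be arbitrary and let $\epsilon=\|Aw-y\|_\infty$. Averaging (Link) against the true states gives

$$|C_0(f_1^-,\sigma^0)-1|\le\epsilon,\qquad|C_0(f_{t+1}^-,\sigma^t)-C_0(f_t^+,\sigma^t)|\le\epsilon.$$

The seed $\omega[\alpha]$ is uniform when $\omega$ and $\alpha$ are. For either table $f$ of gate $t$, with its state $\sigma$, we therefore have

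$$C_J(f,\sigma)=Q^{-3}\,\mathbb E_\omega\ \chi'_t(\omega)\,\hat f(\omega,\sigma_{I_t}).$$

Thus (Gate) and (Output) give

$$|C_J(f_t^+,\sigma^t)-C_J(f_t^-,\sigma^{t-1})|\le\epsilon,\qquad|C_J(f_T^+,\sigma^T)|\le\epsilon.$$

Follow the correlation through the program. At gate $t$, move from $C_0$ to $C_J$ in $f_t^-$, cross to $f_t^+$, move back to $C_0$, and cross to the next gate. Stop at $C_J(f_T^+,\sigma^T)$. This uses (9) at most once for each pair $(f,j)$, so

$$1\le\frac{\|w\|_1}{Q^s|\Omega|}+(4TJ+2T+1)\epsilon\le\frac{R\,\|w\|_1}{MQ^s}+2R\epsilon.$$

This proves (11). □

The bound in (11) equals $M\sqrt\rho/(2R\sqrt Q)$. For comparison, when the claim is true, the solution of least Euclidean norm has $\ell_1$ norm at most $M\sqrt\rho$. The gap thus falls just short of what least squares could certify. For large $s$, it is visible in every $\ell_r$ norm with $r<2$.

We now turn the system into an instance of (1). Let $M'$ be a multiple of $M$, and let $F\ge M'\rho$. Take $M'/M$ copies of the system on disjoint unknowns, and pad with zero columns to $F$ columns. Use each column as one linear kernel. Use each equation $F^4$ times as a training sample, and put $\lambda=1/n$.

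The claims $o=0$ and $o=1$ give two instances with the same $n\le2F^5$. Denote their optimal values by $g^*_{\rm true}$ and $g^*_{\rm false}$, according to which claim is correct.

**Proposition 4:** For every symmetric norm $\mathcal N$,

$$\frac{g^*_{\rm false}}{g^*_{\rm true}}\ \ge\ \frac1{4QR^2}\cdot\frac{\varphi(\rho M')}{\varphi(M')}. \tag{12}$$

*Proof.* Write $A'w=y'$ for the copied system, so that

$$2n\,g(w,d)=\sum_k(w^k)^2/d^k+F^4\|A'w-y'\|_2^2.$$

For the true claim, use the sparse solution in every copy, with weights $1/\varphi(M')$ on its support. This gives $2n\,g^*_{\rm true}\le M'\varphi(M')$.

For the false claim, take any feasible $(w,d)$. If some residual exceeds $1/(4R)$, then $4R\le F$ gives $2n\,g\ge F^2\ge M'\varphi(\rho M')$. Otherwise, (11) applies to every copy. By Cauchy–Schwarz on the first $\rho M'$ coordinates and (2),

$$2n\,g\ \ge\ \Big(\frac{M'Q^s}{2R}\Big)^2\frac{\varphi(\rho M')}{\rho M'}=\frac{M'\varphi(\rho M')}{4QR^2}.$$

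Both cases give (12). □

**Theorem 1:** Fix $0<\eta<1$. For each $F$, let $\mathcal N$ be a symmetric norm on $\mathbb R^F$, and assume that $\log\varphi(F)\ge\log^\eta F$ for all large $F$. Suppose that an algorithm of polylogarithmic depth attains the factor

$$\Gamma=\varphi(F)^{1/\log^\eta F}$$

for (1). Then every polynomial-size family of Boolean circuits has an equivalent family of polylogarithmic depth. This holds even if the algorithm is randomized and receives polynomially many bits of arbitrary advice about the features.

If the algorithm is deterministic and uniform, and uses no advice, then P is contained in polylogarithmic space and EXP = PSPACE.

For $\ell_p$-MKL, the assumption reads $p\le(\log F)^{1-\eta}$, and the factor is $F^{1/(p\log^\eta F)}$.

*Proof.* We evaluate a program with $T$ gates, for large $T$. Put $L=\lceil\log T\rceil$, and let $\Lambda$ be the least power of two with $\Lambda\ge L^{\lceil4/\eta\rceil}$. Take $F=2^\Lambda$ and $b=1$, so that $m\le L$. Define

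$$\Phi(a)=\log\varphi(2^a),\qquad H=\Phi(\Lambda)\ge\Lambda^\eta,\qquad\Delta=\frac{H\Lambda^{-\eta/2}}{2\log\Lambda}.$$

We have $\Phi(0)=0$ and $0\le\Phi(a+1)-\Phi(a)\le1$.

Call a pair of positive integers $(s,a)$ *admissible* if $\log M\le a\le\Lambda-2s-1$, where $M$ is defined by (7) for this $s$. Since $M$ is a power of two, each admissible pair gives two instances with $M'=2^a$. We first show that some admissible pair satisfies

$$\Phi(a+2s+1)-\Phi(a)\ge\Delta. \tag{13}$$

By telescoping, some power of two $a_0\le\Lambda/2$ satisfies

$$a_0\ \ge\ \Phi(2a_0)-\Phi(a_0)\ \ge\ \frac{H-1}{\log\Lambda}\ \ge\ \frac H{2\log\Lambda}.$$

In particular, $a_0\Lambda^{-\eta/2}\ge1$. Take $s=\lceil a_0\Lambda^{-\eta/2}\rceil$. By (8) and Behrend's bound,

$$\log(M\rho)\le sL\Lambda^{o(1)}\le a_0\Lambda^{-\eta/4+o(1)}\le a_0.$$

Cover $[a_0,2a_0]$ by at most $\Lambda^{\eta/2}$ subintervals of the form $[a,a+2s+1]$ with integer $a$. Each gives an admissible pair, and one of them satisfies (13).

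Now run the algorithm in parallel on both instances of every admissible pair. There are at most $\Lambda^2$ pairs. For each one, (12) shows that the returned values satisfy

$$\log\frac{\tilde g_{\rm false}}{\tilde g_{\rm true}}\ \ge\ \Phi(a+2s+1)-\Phi(a)-\log(8R^2)-\log\Gamma. \tag{14}$$

Admissibility gives $K\le\Lambda$, so $\log(8R^2)=O(L)$. Also $L\le\Lambda^{\eta/4}\le H\Lambda^{-3\eta/4}$ and $\log\Gamma=H\Lambda^{-\eta}$. The last two terms of (14) are therefore $o(\Delta)$.

It follows that the left side of (14) is at least $-o(\Delta)$ for every pair, and at least $(1-o(1))\Delta$ for some pair. Select the pair whose two returned values differ by the largest factor. Its smaller value belongs to the true claim, which identifies the output of the program.

All instances are generated in space $O(\Lambda)$, so the whole procedure has depth $\mathrm{polylog}\,T$. For a fixed program, the features do not depend on the input, so any advice about them can be hard-wired. For a randomized algorithm, take medians of polynomially many parallel runs to make the total failure probability smaller than $2^{-T}$. Then fix random bits that work for all inputs. This proves the first assertion.

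In the uniform deterministic case, circuit evaluation lies in polylogarithmic space, and hence so does P. Padding inputs to exponential length gives EXP = PSPACE. □

For fixed $p$, a large field gives quantitative bounds. The polynomial bound needs the following hypothesis.

> **(H)** There is $\eta>0$ such that, for arbitrarily large constants $W$, programs with $T$ gates on $W\log T$ bits cannot be evaluated in depth $T^\eta$ with work $T^{W^\eta}$.

The two obvious methods use depth about $T$, or tabulate all $T^W$ states. Hypothesis (H) is in the spirit of the assumptions on iterated functions behind delay functions [27]. It is less standard than the assumptions needed for Theorem 1.

**Theorem 2:** Fix $1\le p<\infty$ and consider $\ell_p$-MKL.

(a) If a factor of 2 can be attained in depth $2^{o(\sqrt{\log F})}$, then Boolean circuits of size $T$ can be evaluated in depth $T^{o(1)}$.

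(b) Under (H), for every $C$ there is $c>0$ such that no algorithm with work $F^C$ and depth $F^c$ attains the factor $F^c$.

*Proof.* Take $s=\lceil p\rceil$, $b=4\lceil\log T\rceil$, $M'=M$ and $F=M\rho$. Then $K$ is a constant, $R=O(T\log T)$ and $\rho^{1/p}\ge Q^2$. For large $T$, the ratio in (12) is at least $Q/(4R^2)\ge T$. Any factor smaller than $T$ therefore identifies the true claim. By (8), there is a constant $c_p$ with

$$\log F\le c_p\log T\cdot\log(2+S/\log T). \tag{15}$$

For (a), $S\le T$ gives $\log F=O(\log^2T)$, so the depth is $T^{o(1)}$.

For (b), $S=W\log T$ gives $F\le T^{c_p\log(2+W)}$. The total work, including the reduction, is $T^{O(\log W)}$, with an implied constant that depends only on $p$ and $C$. Choose $W$ from (H) so large that this is below $T^{W^\eta}$. If $c\,c_p\log(2+W)<\min(\eta,1)$, then for large $T$ the factor is below $T$ and the total depth is below $T^\eta$. This contradicts (H). □

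The exponent $c$ obtained here is not claimed to match the exponent $1/(2p+1)$ of the known algorithms.

**Theorem 3:** Fix $r\in[1,\infty]$ with $r\ne2$, and $0<\eta<1$. Consider $\min_z\|Xz-x_0\|_r$, where $X$ has $N$ rows and at most $N$ columns, and all data are integers of magnitude $N^{O(1)}$. If an algorithm of polylogarithmic depth attains the factor $2^{(\log N)^{1-\eta}}$, then the conclusions of Theorem 1 hold.

*Proof.* First let $r<2$, and put $p=r/(2-r)$. Take $s=\lceil p\rceil$ and $b=L^c$, where $L=\lceil\log T\rceil$ and $c>1/\eta$ is an integer. With $F=M\rho$, consider

$$V=\min_w\big\|\big(w,\ F^2(Aw-y)\big)\big\|_r.$$

For the true claim, $V\le M^{1/r}$. For the false claim, a residual above $1/(4R)$ makes the norm at least $F$. Otherwise, (11) and Hölder's inequality give

$$\|w\|_r\ \ge\ F^{1/r-1}\frac{MQ^s}{2R}=M^{1/r}\frac{\rho^{1/(2p)}}{2R\sqrt Q}\ \ge\ M^{1/r}\frac{\sqrt Q}{2R}.$$

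The last quantity is at most $F$, so it bounds $V$ from below in both cases. The two values of $V$ thus differ by a factor of at least $2^{b/2-O(L)}$. By (8), $\log N=O(L^{c+1})$, so $(\log N)^{1-\eta}=o(b)$. The approximation identifies the true claim, and the proof ends as in Theorem 1.

Now let $r'>2$ be the exponent dual to $r$, and put $\tilde A=[A,\ -F^{-2}I]$. Then $V=\min\{\|z\|_r:\tilde Az=y\}$, and norm duality gives

$$1/V=\min\{\|\tilde A^\top\alpha\|_{r'}:\ y^\top\alpha=1\}.$$

The vector $y$ has an entry equal to $1$, from (Link) at the zero seed. Eliminate the corresponding coordinate of $\alpha$ and multiply by $F^2$. The result is an $\ell_{r'}$ regression problem of the stated form, and an approximation of its value gives one of $V$. □

In this last case the matrix depends on the input, so we make no claim about advice. For $r=2$, the problem is linear algebra and has polylogarithmic depth [25].

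We close by returning to the rate stated in [5]. Every instance of Proposition 4 contains a sample with one nonzero feature and label $\pm1$. Hence $2n\,g^*\ge\min_z\{z^2+(z-1)^2\}=1/2$. Suppose a method reduces the expected gap by a factor $\varepsilon$ in $\mathrm{polylog}(F/\varepsilon)$ epochs of the kind described in Section 3.1, starting from a polynomially bounded gap. With $\varepsilon=F^{-O(1)}$, Markov's inequality shows that it attains a factor of 2. By Theorem 1, for any fixed finite $p$, such a method would give every polynomial-size circuit family an equivalent family of polylogarithmic depth.
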